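# Boosting for Regression with Lists: the Length Needed below, at and above Tolerance √2 Δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm for functions $X\to[0,1]^m$ that comes within Euclidean distance $\Delta$ of the label with a small probability $\theta$ can in general be boosted only to a list of predictions. We bound the worst-case length needed for the list to come within $c\Delta$ of the label with probability $1-\varepsilon$. Let $d=\min\{m,\log\frac1\theta,\log\frac1\varepsilon\}\ge2$. For fixed $1<c<\sqrt2$ the length is $d^{1-o(1)}/\theta$. For $\sqrt2<c\le2$ it is of order $1/((c^2-2)\theta)$, provided $d\ge(c^2-2)^{-17}$. At $c=\sqrt2$ there is a third regime: the length is $\Omega(d^{1/17}/\theta)$, and it is $O(d^{12/13}/\theta)$ when $d=\min\{m,\log\frac1\varepsilon\}$.

## 1 Introduction

A boosting algorithm builds an accurate predictor from the hypotheses that a weak learner returns on reweighted data. For labels in $[0,1]^m$, the algorithm ADABOOST-RΔ of Bertoni, Campadelli and Parodi [1] counts a prediction as correct when it lies within $\Delta$ of the label. It guarantees tolerance $2\Delta$, and it stops when the weak accuracy falls below $1/2$.

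In a large label space, accuracy $1/2$ is a strong requirement. With accuracy $\theta$ one cannot in general decide among $\lfloor1/\theta\rfloor$ distant labels, so the output has to be a list. At tolerance $2\Delta$, length $O(1/\theta)$ is enough. In this paper we ask how much longer the list must be if the factor 2 is lowered to $c$. The following table gives the answer for the Euclidean norm, with $d$ as above.

| factor | $\theta\times$ list length |
|---|---|
| $1<c<\sqrt2$, fixed | between $d/(\log d)^{O(1)}$ and $O(d)$ |
| $c=\sqrt2$ | between $\Omega(d^{1/17})$ and $O(\min\{m,\log\frac1\varepsilon\}^{12/13})$ |
| $\sqrt2<c\le2$ and $d\ge(c^2-2)^{-17}$ | $\Theta(1/(c^2-2))$ |

The main results are the three lower bounds and the upper bound at $\sqrt2$. The lower bounds hold for a suitable small $\Delta$, against every booster and any number of rounds. Running time is not considered. The factor $(\log d)^{O(1)}$ and the exact exponent at $\sqrt2$ remain open.

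Kégl [2] and Qian and Ge [3] study boosting with a tolerance and a single prediction. Lists are used for multiclass boosting in [4] and for scalar regression in [5]. Geometrically, our problem is to round a fractional cover by balls to a cover by larger balls.

The closest work is that of Alon, Hanneke, Moran and Waknine [6]. They give dimension-free nets for balls with a margin, and they round fractional covers by Hamming balls with a logarithmic loss. Their lower bound does not extend to weak nets, whose points are unrestricted, and a list is a weak net. The first row of the table shows that in Euclidean space a logarithmic loss is necessary up to log log factors, even if the radius may grow by 41%. The superlinear lower bounds for nets in [7, 8, 9] allow no margin.

## 2 Preliminary definitions and results

The norm is Euclidean, $B(y,r)$ is a closed ball, and $\log$ has base 2. On a sample $\langle(x_1,y_1),\dots,(x_N,y_N)\rangle$, the error $\epsilon_t$ of a weak hypothesis $h_t$ is the probability of $\|h_t(x_i)-y_i\|>\Delta$ under the distribution of round $t$. Our starting point is the following result.

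**Theorem 1 (Bertoni–Campadelli–Parodi).** *If $\epsilon_1,\dots,\epsilon_T<1/2$, the output $h_f$ of ADABOOST-RΔ with initial distribution $D$ satisfies*
$$\sum_{\|h_f(x_i)-y_i\|>2\Delta}D(i)\le2^T\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}.$$

Let $\mu$ be a finitely supported distribution on $\mathbb R^m$. A point $y$ is *$\theta$-heavy* if $\mu(B(y,\Delta))\ge\theta$. A list *covers* $y$ if one of its points is within $c\Delta$ of $y$.

Let $L=L(c,m,\theta,\varepsilon)$ be the least length such that every $\mu$ has a random list of at most that length which covers each $\theta$-heavy point with probability at least $1-\varepsilon$. By scaling, $L$ does not depend on $\Delta$. The value $\varepsilon=0$ is allowed.

A sequence of labels $y_1,\dots,y_N\in[0,1]^m$, together with some $\Delta>0$, is *hard for length $\ell$* if

- all labels are $\theta$-heavy for one distribution $\mu$ on $[0,1]^m$;
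- every list of at most $\ell$ points of $\mathbb R^m$ fails to cover more than $\varepsilon N$ labels.

Such a sequence gives $L>\ell$. It also defeats every booster. By averaging over $\mu$, each distribution on these labels admits a *constant* hypothesis of accuracy at least $\theta$, and we let the weak learner return it. A list computed from $h_1(x),\dots,h_T(x)$ is then constant. If its length is at most $\ell$, its training error exceeds $\varepsilon$.

Direct access to $x$ does not help on test points. Let $x$ be uniform on a large finite set $X$, and draw the values $f(x)$ independently and uniformly from the sequence. A learner that sees a sufficiently small fraction of $X$ and outputs lists of length at most $\ell$ has expected generalization error above $\varepsilon$.

**Theorem 2.** *Let $m\ge2$, $0<\theta\le1/4$ and $0\le\varepsilon\le1/4$. Put $d'=\min\{m,\log\frac1\varepsilon\}$ and $d=\min\{d',\log\frac1\theta\}$.*

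1. *Let $1<c<\sqrt2$, and let $s\ge2$ be the least integer with $2-2^{1-s}>c^2$. Then $\Omega(d/(\log d)^{s+1})\le\theta L\le O(d)$, with constants depending on $c$.*
2. *If $c=\sqrt2$, then $\Omega(d^{1/17})\le\theta L\le O(d'^{\,12/13})$.*
3. *If $\sqrt2<c\le2$, then $\Omega(\min\{(c^2-2)^{-1},d^{1/17}\})\le\theta L\le c^2/(c^2-2)$.*

*The constants in 2 and 3 are absolute. All lower bounds are witnessed by hard sequences.*

We use three known facts.

*Rankin's inequality* [10]. If $J$ points in a ball of radius $\rho$ have pairwise squared distances at least $a$, then
$$\frac a2\Big(1-\frac1J\Big)\le\rho^2.\tag{1}$$
Indeed, their variance lies between the two sides.

*Lovász's bound* [11]. Suppose that a random subset of a finite set has size at most $K$ and contains each element with probability at least $\theta$. Then at most $(1+\ln K)/\theta$ of its values suffice to cover the set.

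*The Johnson–Lindenstrauss lemma* [12]. For $0<\eta<1$, any $n\ge2$ points of a Euclidean space can be mapped into dimension $O(\eta^{-2}\log n)$ so that each squared distance is multiplied by a factor in $[1-\eta,1]$.

## 3 The algorithm ADABOOST-LΔ

In this section we show that length $L$ is attained by boosting, and we give the elementary upper bounds on $L$. The reweighting is the usual one for a prescribed vote level, as in [2, 3].

**Algorithm ADABOOST-LΔ**

**Input:** a sample, a distribution $D$ on it, a weak learner, and $T,\Delta,c,\theta,\varepsilon$.

**Initialize** $w_i=D(i)$.

**Do for** $t=1,\dots,T$:

1. Call the weak learner on the normalized weights, obtaining $h_t$ with error $\epsilon_t$.
2. Put $\beta_t=\frac{\theta\epsilon_t}{(1-\theta)(1-\epsilon_t)}$ and $\alpha_t=\ln(1/\beta_t)$.
3. Multiply $w_i$ by $\beta_t$ whenever $\|h_t(x_i)-y_i\|\le\Delta$.

**Output** at $x$ the random list of length at most $L$ for the distribution $\mu_x$ that gives $h_t(x)$ mass proportional to $\alpha_t$.

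**Theorem 3.** *If $0<\epsilon_t<1-\theta$ for all $t$, the expected $D$-weight of the examples whose label is not covered is at most*
$$\varepsilon+\prod_t\Big(\frac{\epsilon_t}{1-\theta}\Big)^{1-\theta}\Big(\frac{1-\epsilon_t}{\theta}\Big)^{\theta}.$$

*Proof.* The final weights sum to $\prod_t(\epsilon_t+(1-\epsilon_t)\beta_t)=\prod_t\frac{\epsilon_t}{1-\theta}$. If $y_i$ is not $\theta$-heavy for $\mu_{x_i}$, its final weight is at least $D(i)\prod_t\beta_t^\theta$. Dividing bounds the $D$-weight of these examples by the stated product. Every other label is missed with probability at most $\varepsilon$. □

For $\theta=1/2$ the product is that of Theorem 1. If the weak accuracy is at least $2\theta$, it is at most $(2/e)^{\theta T}$.

For the upper bounds we take $\Delta=1$. The next lemma uses standard arguments. Part (c) combines double sampling [13] with the perceptron, and is the Euclidean counterpart of the rounding bound in [6].

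**Lemma 1.** *For $0<\theta\le1$, all $\theta$-heavy points can be covered by a list of length at most*

- (a) *$c^2/((c^2-2)\theta)$, if $c>\sqrt2$;*
- (b) *$(1+m\ln\frac{c+1}{c-1})/\theta$, if $c>1$;*
- (c) *$O_c(\theta^{-1}\log(2/\theta))$, if $c>1$.*

*Proof.* (a) Take a maximal set of heavy points with pairwise distances above $c$. It covers all heavy points. By (1), no point lies in more than $c^2/(c^2-2)$ of the unit balls around its members, and each of these balls has mass at least $\theta$.

(b) Take a maximal set of heavy points with pairwise distances above $c-1$. By volume, a unit ball contains at most $(\frac{c+1}{c-1})^m$ of them. Cover this set by unit balls using Lovász's bound, and enlarge the radii to $c$.

(c) Write $c^2=1+2\eta$ and $R=\lceil34/\eta^2\rceil$. We claim that any points $z_1,\dots,z_{2n}$ admit a family of at most $2n(4n+1)^R$ index sets with the following property. For every $y$ within distance 1 of some $z_j$, one of the sets contains all $i$ with $\|z_i-y\|\le1$ and no $i$ with $\|z_i-y\|>c$.

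Move the origin to $z_j$. Put $\phi_i=(-2z_i,1)$ and $w^*=(y,\|y\|^2)$, so that $\|z_i-y\|^2=\|z_i\|^2+\langle w^*,\phi_i\rangle$ and $\|w^*\|^2\le2$. Define
$$I_w=\{i:\ \|z_i\|\le2,\ \|z_i\|^2+\langle w,\phi_i\rangle\le1+\eta\}.$$
If $I_w$ treats an index $i$ wrongly, then $\|\phi_i\|^2\le17$ and $|\langle w-w^*,\phi_i\rangle|\ge\eta$. One of the updates $w\pm\eta\phi_i/17$ therefore lowers $\|w-w^*\|^2$ by at least $\eta^2/17$. Starting from $w=0$, we reach a correct set within $R$ updates. That set is determined by $j$ and the signed indices used, which proves the claim.

Now draw the $z_i$ independently from $\mu$, with $\theta n\ge8$. Suppose the first $n$ points fail to cover a heavy $y$. By Chebyshev's inequality, with probability at least $1/2$ the ball $B(y,1)$ contains at least $\theta n/2$ of the last $n$ points. In that case a set of the family has size at least $\theta n/2$ and lies in the second half. Permuting the points at random shows that the failure probability is at most $4n(4n+1)^R2^{-\theta n/2}$. This is below 1 for some $n=O_c(\theta^{-1}\log(2/\theta))$. □

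Independent draws from $\mu$ also give $L\le\lceil\theta^{-1}\ln(1/\varepsilon)\rceil$. This proves the upper bounds in parts 1 and 3 of Theorem 2.

## 4 The upper bound at the critical tolerance

At $c=\sqrt2$, Lemma 1(a) is unavailable. Instead we split the heavy points into two parts. One part has a much cheaper fractional cover by the larger balls, and the other forms few clusters.

Fix an integer $g\ge1$, and put $\sigma=10^{-15}/g$ and $\eta=\sigma^2/g$. Let $Y$ be a maximal set of heavy points with pairwise distances above $\sigma/4$. It is finite. Since $\sqrt{2-\sigma}+\sigma/4\le\sqrt2$, it suffices to cover $Y$ by balls of radius $\sqrt{2-\sigma}$, which we call *large*. A distribution $\lambda$ on $Y$ is *light* if every large ball has $\lambda$-mass at most $g\theta$.

For $y,y'\in Y$ and distributions $\lambda,\lambda'$ on $Y$, define
$$A(y,u)=\frac{\theta\,\mathbf 1[\|y-u\|\le1]}{\mu(B(y,1))},\qquad \kappa(y,y')=\frac1\theta\int A(y,u)A(y',u)\,d\mu(u),$$
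$$Q(\lambda,\lambda')=\frac1\theta\iint\kappa^2\,d\lambda\,d\lambda'.$$
Thus $0\le A\le1$ and $\int A(y,u)\,d\mu(u)=\theta$. The kernel $\kappa$ is positive semidefinite, with values in $[0,1]$.

**Lemma 2.** *Every light $\lambda$ satisfies $Q(\lambda,\lambda)>\eta$.*

*Proof.* Suppose $Q(\lambda,\lambda)\le\eta$. Put $p(u)=\int A(y,u)\,d\lambda(y)$ and $Z=\int p^2d\mu\ge\theta^2$. Draw $u$ with probability $p(u)^2\mu(u)/Z$. Then draw $y_0$ and $y$ independently from $\lambda_u=A(\cdot,u)\lambda/p(u)$. The density of $(y_0,y)$ with respect to $\lambda\times\lambda$ is $\theta\kappa/Z\le\kappa/\theta$.

Let $\bar u$ be the mean of $\lambda_u$, and put
$$b=E[\bar u\mid y_0],\quad \xi=\bar u-b,\quad W=\|y-b\|^2-2,\quad G=\langle y-b,\xi\rangle.$$
Since $\lambda_u$ is supported in $B(u,1)$, we have $\|y-b\|\le4$, $\|\xi\|\le4$ and $E\|y-\bar u\|^2\le1$. Also $E\|\xi\|^2\le E\|\bar u-y_0\|^2\le1$. Given $(u,y_0)$, the mean of $y$ is $\bar u$. Hence
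$$EW\le E\|\xi\|^2-1\le0,\qquad EG=E\|\xi\|^2\ge1+EW.$$

The event $W\le-\sigma$ puts $y$ in a large ball determined by $y_0$. By Cauchy–Schwarz its probability is at most $\theta^{-1}\sqrt{\eta\theta\cdot g\theta}=\sigma$. As $W\ge-2$, the negative part of $W$ has mean at most $3\sigma$, and therefore so does the positive part.

Thus $EG\ge0.9$, and $G\le16$ gives $P(G\ge1/2)\ge1/40$. Markov's inequality gives $P(W>240\sigma)\le1/80$. So
$$P(G\ge1/2,\ W\le240\sigma)\ge1/80.\tag{2}$$

Let $J=10^9g$ and $\tau=1/(1280J)$. Put $u_1=u$. Given $y_0$, draw fresh independent copies $u_2,\dots,u_J$ of $u$. Put $\xi_j=\bar u_j-b$. With independent uniform signs $\omega_j$, let $B$ be the large ball with centre $z=b+\tau\sum_j\omega_j\xi_j$. Then
$$\|y-z\|^2-2=W-2\tau\omega_1G-2\tau\sum_{j\ge2}\omega_j\langle y-b,\xi_j\rangle+\tau^2\Big\|\sum_j\omega_j\xi_j\Big\|^2.$$
With probability at least $1/320$, the event in (2) holds, $\omega_1=1$, and the sum over $j\ge2$ is nonnegative. The last squared norm has mean at most $J$, so it exceeds $640J$ with probability at most $1/640$. Since $240\sigma-\tau+640J\tau^2\le-\sigma$, we obtain
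$$P(y\in B)\ge1/640.\tag{3}$$

On the other hand, exchangeability gives $P(y\in B)=E\frac1J\sum_j\lambda_{u_j}(B)$. Let $f_u=A(\cdot,u)/p(u)$ if $p(u)\ge\theta/100$, and $f_u=0$ otherwise. Let $e$ be the density of $y_0$ with respect to $\lambda$, and put
$$F=\mathbf 1[e(y_0)\ge10^{-4}]\cdot\frac1J\sum_jf_{u_j}.$$
Each of the events $p(u)<\theta/100$ and $e(y_0)<10^{-4}$ has probability at most $10^{-4}$. By lightness and Cauchy–Schwarz,
$$P(y\in B)\le2\cdot10^{-4}+\Big(g\theta\,E\int F^2d\lambda\Big)^{1/2}.$$
We have $\int f_u^2\,d\lambda\le100/\theta$ and $E[f_u(y')\mid y_0]\le\kappa(y_0,y')/(\theta e(y_0))$. Separating the diagonal terms and using independence given $y_0$,
$$E\int F^2d\lambda\le\frac{100}{J\theta}+\frac{10^4\eta}{\theta}.$$
Thus $P(y\in B)<10^{-3}$, contrary to (3). □

*Proof of the upper bound in Theorem 2.2.* If there is no light distribution, put $Y_1=Y$. Otherwise the light distributions form a polytope, and we let $\lambda^*$ minimize $Q(\lambda,\lambda)$ on it. By first-order optimality, $Q(\lambda,\lambda^*)\ge Q(\lambda^*,\lambda^*)>\eta$ for every light $\lambda$. Put
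$$Y_1=\Big\{y\in Y:\int\kappa(y,v)^2\,d\lambda^*(v)\le\eta\theta\Big\}.$$

In both cases $Y_1$ supports no light distribution. By the minimax theorem, some random large ball contains each point of $Y_1$ with probability at least $g\theta$. A large ball contains at most $(1+12/\sigma)^m$ points of $Y$. Lovász's bound or independent sampling therefore gives $O(1+d'\log(2g)/(g\theta))$ large balls that cover each point of $Y_1$ with probability at least $1-\varepsilon$.

It remains to cover $Y\setminus Y_1$. Let $\delta=\eta^2/(8g^2)$, and take a maximal subset $\{y_1,\dots,y_n\}$ with $\kappa(y_i,y_j)\le\delta$ for $i\ne j$. For $v\in Y$, let $I(v)=\{i:\kappa(y_i,v)^2\ge2\delta\}$. The Gram matrix of $\kappa$ on $I(v)$ has norm at most $1+\delta|I(v)|$, so
$$\sum_{i\in I(v)}\kappa(y_i,v)^2\le1+\delta|I(v)|\le1+\frac12\sum_{i\in I(v)}\kappa(y_i,v)^2.$$
Hence this sum is at most 2.

Since unit balls have $\lambda^*$-mass at most $g\theta$, we have $\int\kappa(y_i,v)\,d\lambda^*(v)\le g\theta$. The points $v$ with $i\notin I(v)$ thus contribute at most $\sqrt{2\delta}\,g\theta=\eta\theta/2$ to $\int\kappa(y_i,v)^2\,d\lambda^*(v)$. The remaining points contribute at least $\eta\theta/2$. Summing over $i$ gives $n\le4/(\eta\theta)$.

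By maximality, each point of $Y\setminus Y_1$ is $\delta$-heavy for one of the distributions $A(y_i,\cdot)\mu/\theta$. Lemma 1(c) with radius $1.2$ covers all these points by $O(n\delta^{-1}\log(2/\delta))=O(g^{11}\log(2g)/\theta)$ balls. Choosing $g=\lceil d'^{\,1/12}\rceil$ gives $\theta L=O(d'^{\,11/12}\log d')$, which is $O(d'^{\,12/13})$. □

## 5 Lower bounds

Taking $\lfloor1/\theta\rfloor$ mutually distant labels gives a sequence that is hard for length $1/(4\theta)$. We may therefore assume that the expression inside $\Omega$ in Theorem 2 exceeds any fixed constant.

Both constructions use a system of points and lines. The labels are points, and the weak hypotheses are centres of lines.

### 5.1 Points that are hard to cover

A *$(k,q,M)$-system* is a finite nonempty set $V$ with $k$ partitions, called *classes*, each into $n$ *blocks* of size $q$. Blocks of different classes share at most one point. The blocks of each class are grouped into *lines* of $M$ blocks each. Note that $n\ge q$ if $k\ge2$.

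The next proof uses the container method [14, 15]. Combining containers with a random selection to obtain lower bounds for nets is due to Balogh and Solymosi [8]; see also [9].

**Lemma 3.** *Let $k$ be sufficiently large, $M\le k$ and $q\ge k^{7k}$. Every $(k,q,M)$-system has a set $U$ of at most $2n/M$ lines such that the set $Y$ of points on at least $k/2$ lines of $U$ is not contained in any union of at most $n/10$ blocks.*

*Proof.* A *marking* declares each block removed, active or idle. A point is *full* if none of its blocks is removed and at least $k/2$ are active. It is *$i$-critical* if, among its blocks outside class $i$, none is removed and at least $k/2-1$ are active.

Given a marking and a set $S$ of blocks, let $C_i(S)$ consist of the blocks of class $i$ that contain no $i$-critical point whose other $k-1$ blocks all lie in $S$. This set depends only on $S$ and the marks on $S$. Let $\mathcal C_i$ be the family of all such sets, over all markings and all $S$ with $|S|\le4n/k^3$. Then
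$$|\mathcal C_i|\le\sum_{j\le4n/k^3}\binom{3kn}{j}\le\exp\Big(\frac{20n\ln k}{k^3}\Big).$$

Put each line into $U$ independently with probability $1/k$. Let $U_i$ be the set of blocks of class $i$ in the chosen lines. For a fixed $C\in\mathcal C_i$, the quantity $|U_i\setminus C|/M$ is a sum of independent variables in $[0,1]$, with mean $(n-|C|)/(kM)$. By Chernoff's bound, the inequality
$$n-|C|\le k|U_i\setminus C|+n/20\tag{4}$$
fails with probability at most $\exp(-n/(800k^2))$. For large $k$, a union bound and Markov's inequality give a set $U$ with $|U|\le2n/M$ that satisfies (4) for all $i$ and all $C\in\mathcal C_i$.

Suppose that a set $Z$ of at most $n/10$ blocks covers $Y$, and let $Z_i$ be its part in class $i$. Mark $Z$ as removed, the sets $U_i\setminus Z_i$ as active, and the rest as idle. No point is full. We now re-mark the classes in order, keeping at most $b_in$ full points after step $i$, where $b_i=k^{4k+2i}$.

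At step $i$, let $\pi=8/b_i$. Put each block into $S$ independently with probability $\pi^{1/(k-1)}\le k^{-4}$. Let $x_P$ be the number of $i$-critical points in a block $P$ of class $i$. Distinct points of $P$ share no other block, so $P\in C_i(S)$ with probability $(1-\pi)^{x_P}$. Every $i$-critical point in an active block of class $i$ is full. Consequently
$$E|S|\le\frac n{k^3},\qquad E\sum_{P\in C_i(S)}x_P\le\frac n\pi,\qquad E\big|(U_i\setminus Z_i)\setminus C_i(S)\big|\le\pi b_{i-1}n=\frac{8n}{k^2}.$$

Fix $S$ for which none of the three quantities exceeds four times its bound, and put $C_i=C_i(S)\in\mathcal C_i$. Make $C_i\setminus Z_i$ the set of active blocks of class $i$, keeping $Z_i$ removed. A newly full point is $i$-critical and lies in a block of $C_i$. There are now at most $b_{i-1}n+4n/\pi\le b_in$ full points, as required.

By (4), for large $k$,
$$\sum_i(n-|C_i|)\le k|Z|+32n+\frac{kn}{20}\le\frac{kn}5.$$
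So at most $2/5$ of the points have more than $k/2$ blocks outside the sets $C_i$. At most $1/10$ of the points lie in a removed block. In the final marking, at least $qn/2$ points are therefore full. This exceeds $b_kn=k^{6k}n$, a contradiction. □

**Lemma 4.** *Take a system as in Lemma 3 with $2+\log|V|\le d$. Suppose that its points and lines are mapped to points of $\mathbb R^m$ so that*

- *each point is within $\Delta$ of the images of its lines;*
- *the points mapped into any ball of radius $c\Delta$ lie in at most $K$ blocks.*

*Then there is a sequence that is hard for length $kM/(160K\theta)$.*

*Proof.* Put $\theta_0=kM/(4n)\ge1/|V|\ge\theta$. The image of each point of $Y$ is $\theta_0$-heavy for the image of the uniform distribution on $U$. Covering the image of $Y$ takes more than $L_0=n/(10K)$ balls of radius $c\Delta$.

Take $j=\lfloor\theta_0/\theta\rfloor$ translates of the configuration, so far apart that no such ball meets two. Use the $j|Y|$ images as labels. They are $\theta$-heavy for the uniform mixture of the translated distributions.

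A list of length at most $jL_0/2$ misses a label in at least half of the translates. It therefore misses a fraction at least $1/(2|V|)>\varepsilon$ of the labels. Moreover $jL_0/2\ge kM/(160K\theta)$. A similarity, applied also to $\Delta$, moves everything into $[0,1]^m$. □

### 5.2 A code with a gap in its weights

To keep $\log|V|$ small we use forms of low degree, in the spirit of the short code [16]. The weight estimates below are of the type proved by Kasami and Tokura [17] for Reed–Muller codes. We prove them directly.

Consider the symmetric $s$-linear forms on $\mathbb F_2^r$, for $s\ge2$. They form a space of dimension at most $r^s$. The *weight* of a form $F$ is $|F|=2^sP(F=1)$, with uniform independent arguments.

A form is *pure* if it equals $a^{\otimes s}(e_1,\dots,e_s)=a(e_1)\cdots a(e_s)$ for a nonzero linear form $a$. A *pair* is a sum of two distinct pure forms. Pure forms have weight 1, and pairs have weight $g_s=2-2^{1-s}$.

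**Lemma 5.**

- (a) *Any $2^s$ or fewer distinct pure forms are linearly independent.*
- (b) *A nonzero form that is not pure has weight at least $g_s$.*
- (c) *If $s\ge3$ and such a form is not a pair, its weight is at least $g_{s-1}+1/2$.*

*Proof.* (a) Fix one of the forms, $a^{\otimes s}$, and draw the arguments uniformly from $\{a=1\}$. Each other form equals 1 with probability $2^{-s}$. For some choice of arguments they all vanish.

(b), (c) For $s=2$, a nonzero form that is not pure has rank $\rho\ge2$ and weight $2(1-2^{-\rho})\ge3/2$. For $s\ge3$, part (c) implies (b), so we prove (c) by induction. Put $g=g_{s-1}$.

The slices $F(e,\cdot,\dots,\cdot)$ form a space of some dimension $\rho\ge1$. The weight $|F|$ is $2^{1-\rho}$ times the sum of the weights of the elements of this space.

- If $\rho=1$, then by symmetry $F$ vanishes whenever one argument lies in a certain hyperplane. So $F$ is pure.
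- If $\rho\ge3$, at most half of the slices are pure, since by (a) a sum of two pure slices is not pure. Hence $|F|\ge1+(1-2^{1-\rho})g\ge1+3g/4\ge g+1/2$.
- If $\rho=2$ and at most one slice is pure, then $|F|\ge(1+2g)/2$.
- Otherwise $F=a'\otimes a^{\otimes(s-1)}+b'\otimes b^{\otimes(s-1)}$, with $a\ne b$ and all four linear forms nonzero. Choose $e$ with $a(e)=1$ and $b(e)=0$. Then $a'(x)=F(x,e,\dots,e)=F(e,x,e,\dots,e)=a'(e)a(x)$, so $a'=a$. Likewise $b'=b$, and $F$ is a pair. □

### 5.3 Below the critical tolerance

*Proof of the lower bound in Theorem 2.1.* Let $k=2^r-1$, $t=7rk$, $q=2^t$ and $M=1$. Let $V$ consist of all $t$-tuples of symmetric $s$-linear forms on $\mathbb F_2^r$, so that $\log|V|\le7kr^{s+1}$. Each of the $k$ pure forms $w$ defines a class. Its lines are the cosets of
$$\{(\gamma_1w,\dots,\gamma_tw):\gamma\in\mathbb F_2^t\}.$$
By Lemma 5(a) this is a $(k,q,1)$-system. The same lemma shows that points other than $y$ on distinct lines through $y$ are not collinear.

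Regard $y\in V$ as a function of the $s$ arguments, with values in $\mathbb F_2^t$. Encoding each value by a scaled unit vector embeds $V$ in a Euclidean space, with squared distances $2^{s+1}P(y\ne y')$. Distinct collinear points have squared distance 2. We map each line to its centroid, which is within $\Delta=1$ of its points.

If $y$ and $y'$ are not collinear, then some component of $y+y'$, or some sum of two components, is nonzero and not pure. By Lemma 5(b) their squared distance is at least $2g_s$.

Fix $g'$ with $c^2<g'<g_s$, and apply the Johnson–Lindenstrauss lemma to the at most $2|V|$ points and centroids. In dimension $O_c(\log|V|)$, no distance increases and noncollinear points keep squared distance at least $2g'$.

Let $E$ be the set of points mapped into a ball of radius $c$. By (1), a pairwise noncollinear subset of $E$ has at most $J=g'/(g'-c^2)$ elements. Take a maximal such subset. Every point of $E$ is on a line through one of its elements. Through each element pass at most $J$ lines that contain another point of $E$. Thus $E$ lies in at most $J^2$ blocks.

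Take the largest $r$ with $Ckr^{s+1}\le d$, where $C=C(c)$ is so large that the left side bounds both the dimension and $2+\log|V|$. Then $k=\Omega(d/(\log d)^{s+1})$, and Lemma 4 applies with $K=J^2$. □

### 5.4 At and above the critical tolerance

In the preceding construction, a ball of radius $\sqrt2$ contains a whole plane spanned by two lines. It also contains all the lines through its centre. We break up the planes by recording which route was taken through a grid, as in the homology covers of [18]. We then split the lines into blocks, so that a ball gains only one block from most of the lines through a point.

*Proof of the lower bounds in Theorem 2.2 and 2.3.* Let $M$ be the largest power of 2 with
$$M^{17}\le d\qquad\text{and}\qquad c^2\le2+\frac1{30M}.$$
We may assume that $M$ is large. We construct a sequence that is hard for length $\Omega(M/\theta)$.

*The system.* Put $k=M^2$, $q=k^{7k}$, $2^t=Mq$ and $r=kt+1$. For $x=(x_1,\dots,x_k)\in(\mathbb F_2^t)^k$, let $w(x)=a_x^{\otimes3}$, where $a_x$ is the linear form with coefficients $(1,x)$. Write $x\sim_ix'$ if $x$ and $x'$ differ exactly in coordinate $i$. Let $K_i$ be the span of the forms $w(x)+w(x')$ with $x\sim_ix'$. Define
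$$V=\Big\{(x,v_1,\dots,v_k):\ v_i\in K_i,\ \sum_iv_i=w(x)+w(0)\Big\}.$$

A *step of class $i$* replaces $x$ by some $x'\sim_ix$ and adds $w(x)+w(x')$ to $v_i$. A point and all points one such step away form a line of class $i$. We divide it into $M$ blocks according to the first $\log M$ bits $b(x_i)$ of $x_i$. This is a $(k,q,M)$-system. The $v_i$ determine $x$, so $\log|V|\le kr^3=O(M^{14}\log^3M)$.

Give $V$ the squared distances
$$\sum_i\Big(16\,|v_i+v_i'|+\mathbf 1[b(x_i)\ne b(x_i')]\Big).\tag{5}$$
This is a weighted Hamming distance, so it is realized as a squared Euclidean distance.

*Distances.* We claim that each nonzero $F\in K_i$ satisfies one of the following:

- $F=w(z)+w(z')$ with $z\sim_iz'$, and $16|F|=28$;
- $16|F|\ge32$.

Let $e_0$ be the first basis vector. Every $F\in K_i$ satisfies $F(e,e,e)=F(e,e_0,e_0)$. It also satisfies $F(e,e,e)=0$ when $e$ vanishes on the $i$-th group of $t$ coordinates. Both identities hold because they hold for the generators.

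If $F$ is pure or a pair, the first identity forces $a(e_0)=1$ for each linear form $a$ involved. So each of them is some $a_z$. The second identity excludes a single pure form, by taking $e=e_0$, and for a pair it gives $z\sim_iz'$. Lemma 5(c) completes the claim.

Call two points *far* if (5) is at least 60. We need two facts.

**(A)** *Points that are not far are joined by at most two steps.*

At most two of the forms $v_i+v_i'$ are nonzero, and their sum is $w(x)+w(x')$. If none is nonzero, the points coincide. If one is, it is the pair $w(x)+w(x')$, and the points are one step apart.

If two are nonzero, both are pairs, say $w(z)+w(z')$ and $w(u)+w(u')$, with $z\sim_iz'$, $u\sim_ju'$ and $i\ne j$. The sets $\{z,z'\}$ and $\{u,u'\}$ are distinct. By Lemma 5(a) their symmetric difference is $\{x,x'\}$. They therefore form a path from $x$ to $x'$, which gives the two steps.

**(B)** *The ends of a path of three or four steps, with consecutive steps in different classes, are far.*

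Each class is used at most twice. A class used once contributes at least 28 to (5). If a class is used twice, another coordinate of $x$ changes between the two uses. Its component then changes by a sum of four distinct pure forms. By Lemma 5(a) this sum is neither zero nor a pair, so it contributes at least 32. In every case the total is at least 60.

*The embedding.* Map each line to its centroid. The mean squared distance from a point of a line to the points of that line is the same for all its points, and is at most $29-1/M$. The squared distance to the centroid is half of this mean. So we take $\Delta^2=(29-1/M)/2$, which gives $c^2\Delta^2\le29-1/(2M)$.

Apply the Johnson–Lindenstrauss lemma with $\eta=1/(120M)$. The dimension becomes $O(M^{16}\log^3M)$, which is at most $d$. By (1), if $J$ points are mapped into a ball of radius $c\Delta$ and (5) is at least $a$ for any two of them, then
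$$\frac a2\Big(1-\frac1J\Big)\le\frac{c^2\Delta^2}{1-\eta}\le29-\frac1{4M}.\tag{6}$$

*The contents of a ball.* Let $E$ be the set of points mapped into a ball of radius $c\Delta$. By (6), a pairwise far subset of $E$ has at most 29 elements. Let $E_0$ be a maximal one.

Call $y$ a *relay* of $y_0\in E_0$ if there is a path $y_0,y,y'$ whose two steps have different classes and whose end $y'$ lies in $E$. The ends belonging to two distinct relays are joined by a path as in (B). This path has three steps if both relays lie on one line through $y_0$, and four otherwise. The ends are thus far, and $y_0$ has at most 29 relays.

Call the points of $E_0$ and their relays *hubs*. There are at most 870 hubs. By (A), every point of $E$ lies on a line through a hub.

Fix a hub $y$. Consider the lines through $y$ that contain a point of $E$ outside the block of $y$, and choose one such point on each. For any two chosen points, (5) equals 58. By (6) there are at most $116M$ such lines. The part of $E$ on lines through $y$ therefore lies in at most $k+116M^2=117k$ blocks.

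Lemma 4 now applies with $K=870\cdot117\,k$, and gives a sequence that is hard for length $\Omega(M/\theta)$. □
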